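\documentclass{elsart}
\usepackage{amsmath,amssymb}

\newcommand{\pdl}{\textnormal{PDL}}
\newcommand{\true}{\mathord{\mathtt{true}}}
\newcommand{\diam}[1]{\mathord{\langle#1\rangle}}
\newcommand{\EXP}{\textnormal{EXPTIME}}

\begin{document}

\begin{frontmatter}

\title{On a Fibonacci Law for Multi-Stack PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The logic $\pdl(k,n)$ extends Propositional Dynamic Logic by visibly pushdown automata with $k$ phases and $n$ stacks. Its satisfiability problem is $\Sigma^1_1$-complete for all $k,n\geq 2$. We ask what phases and stacks each cost in model checking. The answer is governed by a generalized Fibonacci number $S=S(k,n)$, which is $k$ for two stacks, $F_{k+2}-1$ for three stacks, and $2^{k-1}$ for $k$ or more stacks. We prove that the maximal tree-width of a word with $k$ phases and $n$ stacks is exactly $3S-1$, and that the least dimension of multiple context-free grammars that suffices for all the automata is exactly $S$. Model checking a fixed formula on finite structures takes polynomial time. The worst-case exponent is at most $3S$ and equals $(\gamma+o(1))S$ as $S\to\infty$. Here $\gamma\in(0,3]$ is an absolute constant, whose value we do not determine. When the formula and $k$, in unary, belong to the input, model checking is \EXP-complete for two stacks and 2\EXP-complete for three or more. No unproved hypothesis is used.
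\end{abstract}

\end{frontmatter}

\section{Introduction}

In Propositional Dynamic Logic (PDL) \cite{FL}, the programs inside modalities are regular languages. L\"oding, Lutz, and Serre \cite{LLS} showed that satisfiability stays decidable when visibly pushdown languages are admitted too. La Torre, Madhusudan, and Parlato \cite{LMP07} generalized these languages to several stacks. Their $k$-phase multi-stack visibly pushdown automata ($k$-MVPAs) may push on any stack at any time, but may change the stack from which they pop only $k-1$ times. G\"oller and Nowotka \cite{GN} introduced the corresponding logics $\pdl(k,n)$, where $n$ is the number of stacks, and proved that satisfiability is $\Sigma^1_1$-complete as soon as $k,n\geq2$.

Satisfiability therefore does not distinguish these logics. The proof in \cite{GN}, however, suggests a finer question. It lays a grid along a path, called a snake, whose rows are moved back and forth between two stacks. Thus $k$ phases of the snake hold $k$ rows. The general upper bounds allow for far more. Words with $k$ phases have tree-width and split-width $O(2^k)$ \cite{MP,CGK}, and emptiness of $k$-MVPAs is complete for double exponential time \cite{LMP07,LMP08}. Is the snake the best that two stacks can do? What does each further stack add, and what does it cost when a formula is evaluated?

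We answer these questions for all $k,n\geq1$. Put $S(k,n)=0$ for $k\leq0$ and
\begin{equation}\label{E S}
 S(k,n)=1+\sum_{j=1}^{n-1}S(k-j,n)\qquad\text{for }k\geq1 .
\end{equation}
Then $S(k,2)=k$, and $S(k,3)=F_{k+2}-1$ for the Fibonacci numbers with $F_1=F_2=1$, and $S(k,n)=2^{k-1}$ for $n\geq k$. For fixed $n\geq3$ we have $S(k,n)=\Theta(\lambda_n^k)$, where $\lambda_n\in(1,2)$ solves $x^{n-1}=x^{n-2}+\cdots+x+1$. Write $S=S(k,n)$.

We show that the maximal tree-width is exactly $3S-1$ (Theorem~\ref{T Width}) and that the optimal dimension of multiple context-free grammars for $k$-MVPAs is exactly $S$ (Theorem~\ref{T Dimension}). The polynomial degree of model checking $\pdl(k,n)$, taken over all fixed formulas, lies between $\gamma S$ and $3S$ and is asymptotic to $\gamma S$ as $S\to\infty$ (Theorem~\ref{T Exponent}). The constant $\gamma>0$ is the exponent per head of simulating two-way multihead pushdown automata. Its value is not known, but it depends on neither $k$ nor $n$. Finally, with $k$ given in unary, emptiness and model checking for two stacks are \EXP-complete, one exponential below the general bound (Theorem~\ref{T Combined}).

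Our upper bounds use the tree encoding of \cite{LMP07}, whose subtrees were already known to consist of boundedly many intervals; see also \cite{MP}. The new step is an identity modulo $2$ that gives the sharp number of intervals. Seth \cite{Seth} analyses bounded-phase reachability by saturation instead. Aiswarya et al.\ \cite{ABSSZ} relate bounded tree-width to multiple context-free grammars in general, and Conrado et al.\ \cite{CKPP} give the reachability algorithm for such grammars that we apply. Our extremal words use the stacks in rotation, as polyphase merging uses its tapes \cite{Knuth}.

Our time lower bounds go through the intersection of a pushdown automaton with several finite automata. Swernofsky and Wehar \cite{SW}, following Cook \cite{Cook}, proved that the exponent of this problem grows linearly with the number of automata; see \cite{BM} for recent bounds on Turing machines. Balasubramanian, Chistikov, and Majumdar \cite{BCM} relate it to multihead automata, and we use their way of distributing the heads. We add that $k$ phases can run $S$ finite automata at once, and we give a converse simulation that makes the constants match.

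Sections \ref{S Automata} and \ref{S Logic} define the automata and the model checking problem. The tree-width is determined in Section \ref{S Width}, the dimension in Section \ref{S Dimension}, and the complexity in Section \ref{S Complexity}.

\section{Bounded-Phase Words and Automata}\label{S Automata}

We write $[p,q]=\{p,\ldots,q\}$ and $[n]=[1,n]$. An {\em $n$-stack alphabet} is a finite set $\Sigma$ partitioned into {\em $j$-calls} and {\em $j$-returns}, for $j\in[n]$, and {\em internal} letters. A {\em phase} is a word whose returns all belong to one stack, and a {\em $k$-phase} is a concatenation of $k$ possibly empty phases.

In a word $w$, match the $j$-calls with the $j$-returns like opening and closing brackets. A matched pair of positions $(c,r)$ is a {\em $j$-arc}, and we call $r$ a {\em closing} position. Calls and returns may remain unmatched. Two pairs $(c,r)$ and $(c',r')$ {\em cross} if $c<c'<r<r'$ or $c'<c<r'<r$. Arcs of the same stack never cross. The {\em graph of $w$} has the positions as vertices, and its edges are the arcs and the pairs of consecutive positions. The {\em tree-width of $w$} is the tree-width of this graph.

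\begin{defn}[\cite{LMP07}]
A {\em $k$-MVPA} $M$ over $\Sigma$ is a nondeterministic finite automaton with $n$ initially empty stacks. A transition on a $j$-call pushes one symbol on stack $j$. A transition on a $j$-return reads and pops the top symbol of stack $j$, or reads $\bot$ if that stack is empty. A transition on an internal letter uses no stack. The language $L(M)$ consists of the $k$-phases on which some run leads from an initial to a final state.
\end{defn}

In a {\em multiple context-free grammar} (MCFG), every nonterminal derives tuples of words of a fixed length, and the start symbol derives single words. A rule builds a tuple by concatenating letters and components of the tuples derived by its premises, using each component at most once. The {\em dimension} is the maximal length of a tuple, and the {\em rank} is the maximal number of premises.

\begin{thm}[\cite{Seki}]\label{T Seki}
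For $d\geq1$, the class of languages of MCFGs of dimension at most $d$ is closed under rational transductions and does not contain $\{c_1^mc_2^m\cdots c_{2d+1}^m\mid m\geq1\}$.
\end{thm}

A {\em merge} of several tuples interleaves their components, keeping the order within each tuple, and then concatenates some neighbouring components. A merge is {\em alternating} if concatenated neighbours always come from different tuples. We call an MCFG {\em simple} if every rule derives a single letter or is an alternating merge of two premises, except that the start symbol occurs in no premise and its rules copy a single word or derive the empty word.

\section{Model Checking PDL over $k$-MVPAs}\label{S Logic}

The formulas of $\pdl(k,n)$ over an $n$-stack alphabet $\Sigma$ are built from $\true$ and atomic propositions by $\neg$, $\vee$, and modalities $\diam{\chi}\varphi$. The program $\chi$ is a regular expression or a $k$-MVPA over $\Sigma$ and finitely many {\em tests} $\psi?$, where $\psi$ is a formula. Tests count as internal letters. A {\em Kripke structure} $K$ is a directed graph whose edges carry letters of $\Sigma$ and whose vertices, the {\em worlds}, carry sets of propositions. We regard $\psi?$ as labelling a loop at each world that satisfies $\psi$. Then $(K,x)\models\diam{\chi}\varphi$ if some path with label in $L(\chi)$ leads from $x$ to a world that satisfies $\varphi$.

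{\em Model checking} is the task of computing the worlds of a finite structure $K$ that satisfy $\varphi$. The structure has $N$ worlds and is given by adjacency matrices. Time is measured on a deterministic random access machine with words of logarithmic length.

\begin{defn}
The {\em exponent} $e(k,n)$ is the infimum of all $c$ such that every fixed $\pdl(k,n)$ formula, over every $n$-stack alphabet, can be model checked in time $O(N^c)$.
\end{defn}

We have $e(k,n)\geq2$, since $\diam{a}\true$ may require reading a whole matrix.

An {\em $h$-head automaton} is a nondeterministic automaton with one stack and $h$ two-way heads on a read-only input with end markers. Let $g(h)$ be the infimum of all $c$ such that the language of every $h$-head automaton can be decided in time $O(m^c)$ on inputs of length $m$. Put
\[
 \gamma=\limsup_{h\to\infty}\ g(h)/h .
\]
The following is a consequence of Cook's simulation \cite{Cook}.

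\begin{prop}\label{P Gamma}
We have $\gamma>0$.
\end{prop}
\begin{pf}
Consider a deterministic one-tape Turing machine with running time $O(m^c)$, where $c$ is an integer. The entry $(t,x)$ of its space-time diagram is a fixed function of three neighbouring entries at time $t-1$. A multihead automaton can evaluate this recursion. It keeps the partial results and the offsets on its stack, and it keeps the digits of $t$ and $x$ in base $m$ in $2c+O(1)$ heads.

By the time hierarchy theorem, for large $c$ some such language is not decided by any one-tape machine in time $O(m^{c/3})$. One-tape machines simulate random access machines with a fixed polynomial overhead. Hence $g(2c+O(1))=\Omega(c)$.
\qed\end{pf}

For the rest of the article let $k,n\geq1$. We write $S(h)$ for $S(h,n)$ and $S$ for $S(k,n)$. Note that $S(h)$ is nondecreasing in $h$.

\section{The Tree-Width of $k$-Phases}\label{S Width}

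Fix a word $w$ of length $\ell\geq1$ and a factorization of $w$ into $k$ phases. As in \cite{LMP07}, arrange the positions in a tree with root $1$. If $(c,r)$ is an arc, then the parent of $r$ is $c$. The parent of any other position $p>1$ is $p-1$. Let $T(p)$ consist of $p$ and its descendants, so that $p=\min T(p)$. Put $T'(p)=\emptyset$ if $p$ is closing or $p=\ell+1$, and $T'(p)=T(p)$ otherwise. We have the disjoint unions
\begin{equation}\label{E Tree}
 T(p)=\begin{cases}
 \{p\}\cup\bigl(T'(p+1)\cup(\{r\}\cup T'(r+1))\bigr)&\text{if $(p,r)$ is an arc,}\\
 \{p\}\cup T'(p+1)&\text{if no arc starts at $p$.}
 \end{cases}
\end{equation}

\begin{lem}\label{L Intervals}
For every position $p$, each of the sets $T(p)$ and $T(p)\setminus\{p\}$ is a union of at most $S$ intervals.
\end{lem}
\begin{pf}
Let $\oplus$ denote symmetric difference. For $t\in[0,\ell]$ and $j\in[n]$, let $\nu_j(t)$ be the least $r$ such that some $j$-arc $(c,r)$ satisfies $c\leq t<r$. If there is no such arc, put $\nu_j(t)=\infty$. Thus $\nu_j(t)$ is the position that pops the symbol lying on top of stack $j$ after $t$ letters.

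Put $\beta(\infty)=\emptyset$. For a closing position $r$ of stack $i$ define, by downward induction on $r$,
\begin{equation}\label{E Beta}
 \beta(r)=[r,\ell]\oplus\bigoplus_{j\neq i}\beta(\nu_j(r)).
\end{equation}
Suppose that $r$ lies in the $h$-th phase from the end. The finite values among the $\nu_j(r)$ with $j\neq i$ are later returns of pairwise different stacks other than $i$. They therefore lie in pairwise different later phases. By induction, $\beta(r)$ is a sum of at most
\[
 1+S(h-1)+\cdots+S(h-n+1)=S(h)
\]
final segments of $[\ell]$.

For $t\in[0,\ell]$ put
\[
 \tau(t)=[t+1,\ell]\oplus\bigoplus_{j\in[n]}\beta(\nu_j(t)).
\]
We claim that $\tau(p-1)=T'(p)$ for all $p\in[\ell+1]$. This holds for $p=\ell+1$. For $p\leq\ell$ we use downward induction and distinguish three cases.
\begin{itemize}
\item Let $p$ be a closing position of stack $i$. Then $\nu_i(p-1)=p$, and $\nu_j(p-1)=\nu_j(p)$ for $j\neq i$. By (\ref{E Beta}) we get $\tau(p-1)=\beta(p)\oplus\beta(p)=\emptyset$.
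\item Let $p$ belong to no arc. Then $\nu_j(p-1)=\nu_j(p)$ for all $j$. Hence $\tau(p-1)=\{p\}\oplus\tau(p)$, which is $T(p)$ by (\ref{E Tree}).
\item Let $(p,r)$ be an $i$-arc. Since $i$-arcs do not cross, we have $\nu_i(p)=r$ and $\nu_i(p-1)=\nu_i(r)$. The other $\nu_j$ agree at $p-1$ and $p$. Hence
\[
 \tau(p-1)\oplus\tau(p)=\{p\}\oplus\beta(r)\oplus\beta(\nu_i(r))
 =\{p\}\oplus\{r\}\oplus\tau(r),
\]
where the second equality is (\ref{E Beta}). Again (\ref{E Tree}) gives $\tau(p-1)=T(p)$.
\end{itemize}
This proves the claim.

The finite values among $\nu_1(t),\ldots,\nu_n(t)$ lie in different phases. So $\tau(t)$ is a sum of at most
\[
 1+S(k)+S(k-1)+\cdots+S(k-n+1)=2S
\]
final segments, and such a sum consists of at most $S$ intervals. This bounds $T(p)$ when $p$ is not closing. If $p$ is closing, then $T(p)=\{p\}\cup T'(p+1)$, where $T'(p+1)$ is empty or starts at $p+1$, so the same bound holds. Finally, removing the minimum of a set does not increase the number of intervals.
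\qed\end{pf}

\begin{prop}\label{P Upper}
Every $k$-phase over $n$ stacks has tree-width at most $3S-1$.
\end{prop}
\begin{pf}
Insert a new internal letter after each letter of the given word. Let $w$ be the resulting $k$-phase and $\ell$ its length. Let $H$ be the path $0,1,\ldots,\ell$ together with an edge $\{c,r-1\}$ for each arc $(c,r)$ of $w$. The original letters occupy the odd positions of $w$. Sending each closing position $r$ to $r-1$ and each other odd position to itself is strictly increasing. Hence the graph of the given word is a minor of $H$, and it suffices to decompose $H$.

The bracketing in (\ref{E Tree}), with empty sets omitted, yields a binary tree of sets with root $[\ell]$ and leaves $\{p\}$. Each node has the form $T(p)$, $T(p)\setminus\{p\}$, or $\{p\}$. For a node $X$, let $\partial X$ be the set of all $t\in[0,\ell]$ such that exactly one of $t$ and $t+1$ is in $X$. By Lemma~\ref{L Intervals}, $|\partial X|\leq2S$.

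Give the leaf $\{p\}$ the bag $\{p-1,p\}$. Give a node $X$ with children $Y$ and $Z$ the bag $\partial Y\cup\partial Z$. Since $\partial X=\partial Y\oplus\partial Z$, this bag has size
\[
 \tfrac12\bigl(|\partial X|+|\partial Y|+|\partial Z|\bigr)\leq3S .
\]
The bags containing $t$ form the path between the leaves $\{t\}$ and $\{t+1\}$, or the path from a leaf to the root if $t\in\{0,\ell\}$. The leaves cover the edges $\{p-1,p\}$. For an arc $(c,r)$, the position $c+1$ is internal, so $T(c+1)$ and $T(r)$ are siblings. Since $c\in\partial T(c+1)$ and $r-1\in\partial T(r)$, the bag of their parent covers $\{c,r-1\}$.
\qed\end{pf}

For the lower bounds we use the following {\em rotation}. The first phase produces one row of symbols and pushes it on the stacks $2,\ldots,n$. It may use stack $1$ freely but leaves it empty. For $t=2,\ldots,k$, phase $t$ empties the stack $i\equiv t\pmod n$ and pushes each popped symbol on all other stacks.

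Let $\rho_t$ be the number of rows handled in phase $t$, with $\rho_t=0$ for $t\leq0$. The stack emptied in phase $t$ holds the rows of the preceding $n-1$ phases. Hence $\rho_1=1$ and $\rho_t=\sum_{j=1}^{n-1}\rho_{t-j}$ for $t\geq2$. The partial sums of the $\rho_t$ satisfy (\ref{E S}), so
\begin{equation}\label{E Rows}
 \rho_1+\cdots+\rho_k=S .
\end{equation}
In what follows, $a_j$ is a $j$-call and $b_j$ is a $j$-return.

\begin{prop}\label{P Lower}
Some $k$-phase over $\{a_j,b_j\mid j\in[n]\}$ has tree-width at least $3S-1$.
\end{prop}
\begin{pf}
Let $z=3S$, $m=2z$, and $u=a_1^{2m}b_1^ma_1^mb_1^{2m}$. In $u$, each position $p\leq m$ is matched with $6m+1-p$. Moreover, every interval of length $3m$ is left by exactly $m$ arcs. Indeed, the factor of this length that starts after $x$ letters is
\[
 a_1^{2m-x}b_1^ma_1^x,\qquad a_1^{2m-x}b_1^ma_1^mb_1^{x-m},\qquad\text{or}\qquad b_1^{3m-x}a_1^mb_1^{x-m}
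\]
for $x$ in $[0,m]$, $[m,2m]$, or $[2m,3m]$, respectively. Each of these words has $m$ unmatched letters.

We build a word from {\em cells}, following the rotation. The first phase has one cell $\sigma a_2\cdots a_n$ for each letter $\sigma$ of $u$. A later phase that empties stack $i$ has one cell $b_i\prod_{j\neq i}a_j$ for each symbol on that stack. Contract every cell to a vertex and call the resulting minor $G$. By (\ref{E Rows}), the vertices of $G$ form $S$ rows, each a path with $6m$ vertices. Every row but the first is joined to an earlier row by an order-reversing perfect matching. These matchings divide $G$ into $6m$ connected {\em columns}, which every row visits in increasing or decreasing order. The first row also carries the arcs of $u$.

Assume that $G$ has tree-width at most $3S-2$. By the separator property of tree decompositions \cite{RS}, there is a set $X$ of fewer than $z$ vertices such that every component of $G-X$ contains at most half of the first row. Call a column {\em clean} if it avoids $X$. Then fewer than $z$ columns are not clean, and no component of $G-X$ contains more than $3m$ clean columns.

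A {\em wall} is a maximal interval of columns that are not clean, provided that it contains at least $S$ vertices of $X$. There are at most two walls. Any other such interval is traversed by a row that avoids $X$ there. Hence clean columns with no wall between them lie in one component.

Choose $p\leq z$ such that the columns $p$ and $6m+1-p$ are both clean. An arc joins them, and more than $6m-3z>3m$ clean columns lie between them. If at most one wall lay between them, all these columns would be in one component. So two walls lie between them. Let $J$ be the interval of columns strictly between the walls.

The clean columns in $J$ lie in one component, and so do the clean columns outside $J$. Therefore both $|J|$ and $6m-|J|$ are less than $3m+z$. Thus $J$ differs from an interval of length $3m$ in fewer than $z$ columns, and more than $m-z=z$ arcs of $u$ leave $J$. These arcs are disjoint, so one of them joins two clean columns. But then all clean columns lie in one component, a contradiction.
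\qed\end{pf}

Propositions \ref{P Upper} and \ref{P Lower} together give our first result.

\begin{thm}\label{T Width}
The maximal tree-width of a $k$-phase over $n$ stacks is $3S(k,n)-1$.
\end{thm}

\section{The Dimension of $k$-MVPA Languages}\label{S Dimension}

\begin{prop}\label{P Grammar}
From a $k$-MVPA $M$ with $n$ stacks one can compute a simple MCFG of dimension at most $S$ for $L(M)$, in time $(kn|M|)^{O(S)}2^{O(nS^2)}$.
\end{prop}
\begin{pf}
At the cost of a factor $O(kn)$, we may assume that $M$ counts phases in its states, so that it has runs on $k$-phases only.

Consider a tuple $(\pi_1,\ldots,\pi_d)$ of nonempty paths in the transition graph of $M$, with its transitions ordered as in $\pi_1\cdots\pi_d$. Equip it with {\em links} such that every call and every return belongs to exactly one link. A link of stack $j$ joins
\begin{itemize}
\item a $j$-call to a later $j$-return that pops the symbol pushed by the call, or
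\item a $j$-call to $+\infty$, or
\item $-\infty$ to a $j$-return that reads $\bot$.
\end{itemize}
The tuple is {\em valid} if no two links of the same stack cross. For $d=1$, validity forces the finite links to be the arcs of the word that is read. So the valid $1$-tuples that lead from an initial to a final state are precisely the nonempty accepting runs.

The {\em type} of a valid tuple records the first and last state of each component. It also records all triples $(j,a,b)$ with $a<b$ in $[d]\cup\{\pm\infty\}$ such that a link of stack $j$ leads from component $a$ to component $b$. Here $\pm\infty$ count as two extra components. In a merge of valid tuples, a link inside one component crosses no link of another tuple. Whether two other links from different tuples cross depends only on the components in which they end. Hence the types of the operands and the pattern of the merge determine whether the result is valid, and they determine its type.

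An {\em atom} is a valid tuple that consists of one transition, or of a call and a return that are linked and form two components. The grammar has one nonterminal for each type with $d\leq S$. Consider all merges of one atom with at most two such types that have a valid result and can be carried out by binary alternating merges, bracketed as in (\ref{E Tree}), with at most $S$ components at every stage. For each of them, add these binary merges as rules. Use fresh nonterminals for the intermediate results, and let each transition of the atom contribute its letter. The start symbol copies the types with $d=1$ that lead from an initial to a final state. It also derives the empty word if $M$ accepts it.

By induction, a type derives only labels of valid tuples of that type, so the grammar generates a subset of $L(M)$. Conversely, fix an accepting run on a nonempty word. If $p$ is not closing, then no arc leaves $T(p)$. The restriction of the run to the maximal intervals of $T(p)$ is therefore a valid tuple. A union of two disjoint sets is an alternating merge of their maximal intervals. By (\ref{E Tree}), Lemma~\ref{L Intervals}, and downward induction on $p$, the label of this tuple is derived by its type. For $p=1$ we obtain the whole word.

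The numbers of types and of merges are within the stated bound.
\qed\end{pf}

Next we let an automaton perform the rotation.

\begin{prop}\label{P Copies}
From a pushdown automaton $P$ over $\Delta$ one can compute, in time polynomial in $|P|$, $k$, and $n$, a $k$-MVPA $M_P$ with $n$ stacks and internal letters $\Delta\cup\{\#\}$ such that erasing all calls and returns maps $L(M_P)$ onto
\[
 \{\,\#u^{(1)}\#\ \#u^{(2)}\#\cdots\#u^{(S)}\#\mid u\in L(P)\,\}.
\]
Here $u^{(s)}$ is $u$ or its reversal, and which of the two depends only on $s$, $k$, and $n$.
\end{prop}
\begin{pf}
In its first phase, $M_P$ uses stack $1$ to simulate a pushdown automaton for $\#L(P)\#$ that ends with an empty stack. It reads $a_1$ for each push and $b_1$ for each pop. Each input letter of the simulated automaton is read as an internal letter and is then pushed on the stacks $2,\ldots,n$ while $a_2\cdots a_n$ is read.

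The later phases follow the rotation. Each popped symbol is read as an internal letter before it is pushed on the other stacks, and a phase ends when $\bot$ is seen. Every row is $\#u\#$ or its reversal, and by (\ref{E Rows}) there are $S$ rows.
\qed\end{pf}

\begin{thm}\label{T Dimension}
The language of every $k$-MVPA with $n$ stacks has an MCFG of dimension at most $S(k,n)$ and rank at most $2$. Some such language has no MCFG of dimension less than $S(k,n)$, of any rank.
\end{thm}
\begin{pf}
The first statement is Proposition~\ref{P Grammar}. For the second, let $S\geq2$ and $L(P)=\{x^my^m\mid m\geq1\}$. A finite transducer maps $L(M_P)$ onto $\{c_1^m\cdots c_{2S-1}^m\mid m\geq1\}$. It erases the calls, the returns, the letters $\#$, and the last of the $2S$ blocks of length $m$, and it renames the other blocks. Now apply Theorem~\ref{T Seki} with $d=S-1$.
\qed\end{pf}

\section{The Complexity of Model Checking PDL$(k,n)$}\label{S Complexity}

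We evaluate formulas from the inside out. A modality with a fixed regular program takes time $O(N^2)$. It remains to evaluate $\diam{M}\varphi$ for a $k$-MVPA $M$, when $\varphi$ and the tests of $M$ have been evaluated already.

Take the grammar of Proposition~\ref{P Grammar}. As in \cite{CKPP}, regard a nonterminal $A$ with $d$ components as a relation on worlds. The fact $A(x_1,y_1,\ldots,x_d,y_d)$ holds if $A$ derives a tuple whose $i$-th component labels a path from $x_i$ to $y_i$, for every $i\in[d]$. These are the least relations that satisfy one Horn clause for each rule.

In the clause of an alternating merge, each variable is either an end of a component of the result or a junction between components of the two premises. Up to the order of arguments, the clause therefore has the form
\begin{equation}\label{E Clause}
 A(U,V)\ \leftarrow\ B(U,W)\wedge C(W,V)
\end{equation}
for disjoint sets of variables $U,V,W$, any two of which have at most $2S$ elements together. So it has at most $3S$ variables. The least model of a set of ground Horn clauses can be computed in linear time, and we obtain the following.

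\begin{prop}\label{P Cubic}
A formula $\varphi$ of $\pdl(k,n)$ can be model checked in time $(kn|\varphi|)^{O(S)}2^{O(nS^2)}N^{3S}$. In particular, $e(k,n)\leq3S$.
\end{prop}

A fact mentions up to $2S$ worlds. To match the lower bound, we show that a machine with a stack needs direct access to only about half of them.

\begin{prop}\label{P Heads}
There is an absolute constant $h_0$ such that $e(k,n)\leq 2\,g(\lceil S/2\rceil+h_0)+1$.
\end{prop}
\begin{pf}
We first describe a nondeterministic recursive program with a stack and with $S+O(1)$ registers, each of which holds a world. Let $(I,O)$ be a partition of the argument places of $A$ with $|I|,|O|\leq S+1$. A {\em procedure $A[I,O]$} receives values for $I$ in registers. It may overwrite all registers, and it leaves the stack as it found it. It can return given values for $O$ if and only if $A$ holds of the received and the returned values.

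One argument can be moved from either side to the other. To turn an output into an input, push the given value, call the old procedure, and then pop the value and compare it with the returned one. To turn an input into an output, guess a value, push it, call the old procedure with it, and then pop it into a register. Any two partitions with parts of size at most $S$ are connected by such moves, through partitions with parts of size at most $S+1$. Indeed, exchange misplaced arguments in pairs as long as possible, and then move the remaining ones.

Now let $|I|,|O|\leq S$. The procedure $A[I,O]$ chooses a rule for $A$ and uses these moves to pass to a partition that suits the rule. For a rule that derives a letter, it looks up an edge of $K$. For a clause (\ref{E Clause}), at most one of $U,V,W$ has more than $S$ elements.
\begin{itemize}
\item If none has, use the partition $(U,V)$. Call $B[U,W]$ and then $C[W,V]$.
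\item If $|U|>S$, split $U$ into $U_1$ and $U_2$ with $|U_1|=S$, and use the partition $(U_1,U_2\cup V)$. Call $B[U_1,U_2\cup W]$, push the values of $U_2$, call $C[W,V]$, and pop the values of $U_2$. The case $|V|>S$ is symmetric.
\item If $|W|>S$, split $W$ into $W_1$ and $W_2$ with $|W_1|=S$, and use the partition $(U,V)$. Guess values for $W_2$ and push them. Call $B[U\cup W_2,W_1]$ and then $C[W_1,V\cup W_2]$. Pop the guessed values one by one and compare them with the returned ones.
\end{itemize}
All parts in these partitions and calls have size at most $S$. Return addresses are kept on the stack. The procedures are sound by induction on the depth of calls, and they are complete by induction on derivations. To test $\diam{M}\varphi$ at a world $x$, choose a start rule, compute the end of a path from $x$ with the corresponding procedure, and check that $\varphi$ holds there. For the empty word, the end is $x$ itself.

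Write $K$, the evaluated subformulas, and $x$ as a word of length $\Theta(N^2)$, with markers between the rows of the matrices. A head that points into an $N\times N$ matrix stores two worlds, namely a row and a column. A constant number of auxiliary heads suffices to extract, replace, guess, and compare worlds, to push and pop them in unary, and to look up edges. The grammar affects only the finite control and the stack alphabet. Thus the program is an automaton with $\lceil S/2\rceil+h_0$ heads, for an absolute constant $h_0$. Deciding its language for each of the $N$ worlds $x$ gives the bound.
\qed\end{pf}

The lower bounds rest on the following reduction.

\begin{lem}\label{L Intersection}
From finite automata $A_1,\ldots,A_S$ over $\Delta$ with $q$ states in total, one can construct a structure $K$ with $q+S+1$ worlds and a world $z_0$ such that, for every pushdown automaton $P$ over $\Delta$ and a fixed proposition $f$,
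\[
 (K,z_0)\models\diam{M_P}f\quad\text{if and only if}\quad
 L(P)\cap L(A_1)\cap\cdots\cap L(A_S)\neq\emptyset .
\]
\end{lem}
\begin{pf}
Reverse $A_s$ whenever $u^{(s)}$ in Proposition~\ref{P Copies} is the reversal of $u$. Take the disjoint union of the resulting automata and new worlds $z_0,\ldots,z_S$. Add $\#$-edges from $z_{s-1}$ to the initial states of the $s$-th automaton, and from its final states to $z_s$. Give every world a loop for every call and every return, and let $f$ hold at $z_S$ only. A word of $L(M_P)$ that belongs to $u\in L(P)$ labels a path from $z_0$ to $z_S$ precisely if every $A_s$ accepts $u$.
\qed\end{pf}

\begin{thm}\label{T Exponent}
We have $0<\gamma\leq3$, and for all $k,n\geq1$,
\[
 \gamma\,S(k,n)\ \leq\ e(k,n)\ \leq\ 3\,S(k,n).
\]
Moreover, $e(k,n)/S(k,n)$ tends to $\gamma$ as $S(k,n)\to\infty$.
\end{thm}
\begin{pf}
Fix an $h$-head automaton $D$, and let $\Delta$ be its set of transitions. Let $P$ accept the sequences of transitions that are consistent with the control states and the stack of $D$ and that end in acceptance. Then $P$, and hence the formula $\diam{M_P}f$, does not depend on the input of $D$.

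Divide the heads into $S$ groups of size at most $\lceil h/S\rceil$. Given an input of length $m$, let $A_s$ follow the positions of the heads in group $s$ and check that they scan the letters named by each transition. It has at most $(m+2)^{\lceil h/S\rceil}$ states. The intersection in Lemma~\ref{L Intersection} consists of the accepting runs of $D$. The structure $K$ has $N=O(m^{\lceil h/S\rceil})$ worlds and can be written down in time $N^{2+o(1)}$. Since $e(k,n)\geq2$, we get
\[
 g(h)\leq\lceil h/S\rceil\,e(k,n).
\]
Dividing by $h$ and letting $h\to\infty$ gives $\gamma S\leq e(k,n)$.

Proposition~\ref{P Cubic} gives $e(k,n)\leq3S$ and thereby $\gamma\leq3$. Proposition~\ref{P Gamma} gives $\gamma>0$. Finally, Proposition~\ref{P Heads} and the definition of $\gamma$ give $e(k,n)\leq(\gamma+o(1))S$.
\qed\end{pf}

Thus the exponent is asymptotic to $\gamma k$ for two stacks and to $\gamma F_{k+2}$ for three. For fixed $n\geq3$, the constant $\gamma$ cancels in the cost of one more phase: the ratio $e(k+1,n)/e(k,n)$ tends to $\lambda_n$. For three stacks this limit is the golden ratio.

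It remains to consider the case where the formula is not fixed.

\begin{thm}\label{T Combined}
Fix $n$, and let the alphabet, the formula or automaton, and $k$ in unary be part of the input. Then deciding $(K,x)\models\varphi$ for $\pdl(k,n)$ and deciding emptiness of $k$-MVPAs with $n$ stacks are both \EXP-complete if $n=2$, and both \textnormal{2}\EXP-complete if $n\geq3$.
\end{thm}
\begin{pf}
We have $L(M)\neq\emptyset$ if and only if $\diam{M}\true$ holds in a single world with a loop for every letter. Conversely, for $M$ without tests, the question whether $(K,x)\models\diam{M}f$ reduces to nonemptiness of the product of $K$ and $M$. The upper bounds follow from Proposition~\ref{P Cubic}, since $S(k,2)=k$ and $S(k,n)\leq2^{k-1}$.

Let $n=2$. By \cite{Cook}, every language in \EXP\ is accepted by a machine with a stack and a polynomially bounded work tape, which we may assume to hold the input initially. Let $k$ be the length of that tape. As above, let $P$ check the control states and the stack along a sequence of transitions. For $s\in[k]$, let $A_s$ follow the position of the tape head and the content of cell $s$, and let it check every transition that reads this cell. Since $S(k,2)=k$, Lemma~\ref{L Intersection} gives a polynomial time reduction.

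Let $n\geq3$. Emptiness is hard for double exponential time when both $k$, in unary, and the number of stacks are part of the input \cite{LMP08}. We reduce this problem to three stacks. The new automaton counts the simulated phases and guesses for each of them the {\em active} stack, that is, the one that may be popped. Stack $1$ holds the active stack. Stack $2$ holds an interleaving of all others, with each symbol tagged by its stack. A simulated phase then pops only stack $1$.

Between two simulated phases, move all of stack $1$ to stack $3$, then all of stack $3$ to stack $2$, and then all of stack $2$ to stack $3$. Finally empty stack $3$, sending the symbols of the new active stack to stack $1$ and the others to stack $2$. Each simulated stack is reversed an even number of times, so its order is preserved. Every step reads the call or return that fits its stack operation. The result is a $5k$-MVPA of polynomial size with three stacks, whose language is empty if and only if that of the given automaton is.
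\qed\end{pf}

\end{document}
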